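# Bootstrapping Percentiles under Cross-Sectional Correlations: When the Fama–French Method Works and How to Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap of Fama and French separates luck from skill by comparing a percentile of $N$ correlated $t$-statistics, each based on $T$ periods, with its resampled distribution. We determine when this is justified, for non-Gaussian returns and without a growth condition on $N$ or a structural model of the correlations. The answer depends on an explicit effective number of portfolios, $N_{\rm eff}$. The bootstrap distribution is asymptotically the true one convolved with a Gaussian whose variance is of order $1/T$. It is therefore consistent if and only if $N_{\rm eff}/T\to0$. The size of the test tends to zero when $N_{\rm eff}/T\to\infty$, and its worst-case limiting size is twice the nominal level. We then show that dividing each bootstrap draw by one scalar restores consistency for $N_{\rm eff}\le T^{2-\epsilon}$. The exponent is optimal: no estimator is consistent over all models with $N_{\rm eff}\asymp T^2$.

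## 1 Introduction

Among thousands of funds or trading signals, some have large $t$-statistics by chance. Fama and French (2010) introduced what has become the standard way to measure this effect. They remove the estimated alphas, resample whole months so as to keep the cross-sectional dependence, and ask whether an observed percentile, such as the 90th, is unusual among the resampled ones.

Komiyama, Abe, Nakagawa and McAlinn (2021) pointed out that this method lacks a theory. For Gaussian errors they studied the bootstrap means and pairwise covariances of the alphas. They then built a multiple testing procedure on the assumption that bootstrap draws come from the joint null distribution. However, pairwise accuracy does not determine the law of a percentile. A percentile can be far more concentrated than a single statistic, so errors that are negligible for each pair can dominate it. Whether the bootstrap finds this law when $N$ exceeds $T$, as it does in their application ($N=780$, $T<250$), is a separate question.

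We answer it as follows.

- We identify the bootstrap distribution for every $N$ and give a necessary and sufficient condition for its consistency (Section 2).
- We find the limiting size of the test on both sides of this threshold, and show that the worst case is twice the nominal level (Section 3).
- We propose a rescaled bootstrap that is consistent for almost quadratically more portfolios. It detects alphas against which the original test has no power (Section 4).
- We prove that no method improves the exponent (Section 5).

### 1.1 Related work on resampling many statistics

Kosowski et al. (2006) resample each fund separately, whereas Fama and French (2010) resample all funds together. Harvey and Liu (2022) found by simulation that the second test rejects too rarely, and attributed this to undersampling. The effect found here is present even in a balanced panel. Huang et al. (2023), the closest theoretical work, showed that both tests have distorted size in large cross-sections with short histories, and replaced the percentile by a Hotelling-type statistic. We keep the percentile and locate the exact boundary under general dependence.

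For fixed $N$, bootstrap calibration of order statistics is classical (Romano and Wolf, 2007). High-dimensional theory covers the maximum (Chernozhukov et al., 2013) and the $k$-th largest coordinate for small $k$ (Kozbur, 2021; Ding et al., 2025; Song and Feng, 2026). For example, the error bound of Ding et al. is of order $k^2(\log^5(NT)/T)^{1/4}$. A percentile has $k\asymp N$, so that bound needs $N\ll T^{1/8}$.

The role of average correlations in the variability of exceedance counts is known from Owen (2005), Efron (2010), Azriel and Schwartzman (2015) and Delattre and Roquain (2016). Our proofs use Edgeworth expansions (Hall, 1992) and Lindeberg's method for multilinear forms (Rotar, 1979; Mossel et al., 2010), which Huang, Austern and Orbanz (2024) extend to approximately polynomial statistics. Our main task is to approximate a discontinuous, studentized statistic by such a form to within its own small fluctuation. Conditioning on the bootstrap weights and normalizing by their spread appear, for a single $t$-statistic, in Csörgő et al. (2014).

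## 2 Cross-sectional resampling

For portfolios $i\in[N]$ and periods $t\in[T]$, let
$$r_{i,t}=a_i+f_t^\top\beta_i+\sigma_iX_{i,t}.$$
The factors $f_t$ have fixed dimension and are treated as deterministic. The vectors $X_t\in\mathbb R^N$ are i.i.d. with mean zero, unit variances and correlation matrix $R=(\rho_{ij})$. Limits are taken as $T\to\infty$. Both $N\ge2$ and the law of $X_t$ may depend on $T$. For $y\in\mathbb R^N$ we write $\langle y\rangle=N^{-1}\sum_iy_i$. Products and functions of vectors act coordinatewise.

Put $d_t=(1,f_t^\top)^\top$ and $\Gamma=T^{-1}\sum_td_td_t^\top$, and let $h_t$ be the first entry of $\Gamma^{-1}d_t$. The least squares alpha and its White standard error are
$$\hat a_i=\frac1T\sum_th_tr_{i,t},\qquad \mathrm{se}_i=\frac1T\Big(\sum_th_t^2\hat\varepsilon_{i,t}^2\Big)^{1/2},$$
where $\hat\varepsilon_{i,t}$ are the residuals. We observe $\hat\alpha_i=\hat a_i/\mathrm{se}_i$. Its null counterpart is $u_i=(\hat a_i-a_i)/\mathrm{se}_i$. If the factors are centered, as in Komiyama et al., then $h_t\equiv1$, and all results also hold with ordinary standard errors.

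The bootstrap draws $T$ periods with replacement. Let $w_t$ count the draws of period $t$. It regresses $r_{i,t}-\hat a_i$ on $d_t$ over the drawn periods and records the $t$-statistics $u^*_i$ of the intercepts. Undefined ratios are set to zero. We write $\mathbb P^*$ for probability given the data.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Fix $p\in(0,1)$ with $p\ne1/2$, and put $z=\bar\Phi^{-1}(p)$. Let $\mathsf Q(y)$ be the $(\lfloor pN\rfloor+1)$-th largest coordinate of $y$, so that
$$\mathsf Q(y)\le x\iff\langle\mathbf 1\{y>x\}\rangle\le p. \tag{1}$$
We compare $Q=\mathsf Q(u)$, $Q^*=\mathsf Q(u^*)$ and $Q^Z=\mathsf Q(Z)$, where $Z\sim\mathcal N(0,R)$.

### 2.1 Consistency of Fama and French (2010)

Define
$$v_k=\frac1{N^2}\sum_{i,j}\rho_{ij}^k,\qquad v=v_1+v_2,\qquad N_{\rm eff}=\frac2v.$$
Uncorrelated portfolios have $N_{\rm eff}=N$. A strong omitted factor makes $N_{\rm eff}$ bounded. We assume the following throughout, with constants that do not depend on $T$.

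- **Assumption 2.1 (design):** $|d_t|\le C$ and $\lambda_{\min}(\Gamma)\ge c$.
- **Assumption 2.2 (moments):** $\mathbb E|X_{i,t}|^k\le C_k$ for all $i$ and $k$.
- **Assumption 2.3 (pairwise Cramér condition):** for $i\ne j$, the characteristic function $\varphi_{ij}$ of $(X_{i,t},X_{j,t})$ satisfies $|\varphi_{ij}(\xi)|\le1-c$ whenever $|\xi|\ge1$.
- **Assumption 2.4 (equal-weighted portfolio):** $\mathbb E|\langle X_t\rangle|^3\le Cv^{3/2}$.

The last three hold for Gaussian errors with any $R$, singular or not, whose off-diagonal entries are bounded away from $\pm1$. They also permit skewness and common volatility.

Let $V_t=\langle X_t^2\rangle$, $\kappa_i=\mathbb EX_{i,t}^3$ and $A=\sum_th_t^3/\|h\|^3$. Set
$$m=-\frac{2z^2+1}{6}A\langle\kappa\rangle,\qquad \tau^2=\frac{z^2}{2}\,\frac{\sum_th_t^4}{\|h\|^4}\,\mathbb E V_1^2 .$$
Then $z^2/(2T)\le\tau^2\le C/T$.

**Theorem 1** (Null distribution). *Suppose $N_{\rm eff}\le T^{2-\epsilon}$ for a fixed $\epsilon>0$. Then*
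$$\sup_x|\mathbb P(Q\le x)-\mathbb P(Q^Z+m\le x)|\to0 .$$
*Moreover, $\sqrt{N_{\rm eff}}\,(Q-z-m)$ is tight and its limit laws have no atoms.*

All proofs are in Appendix B. The next theorem places no restriction on $N$ or $N_{\rm eff}$.

**Theorem 2** (Bootstrap distribution). *Let $G\sim\mathcal N(0,1)$ be independent of the data. Then*
$$\sup_x|\mathbb P^*(Q^*\le x)-\mathbb P(Q+\tau G\le x)|\to0\quad\text{in probability}.$$
*The bootstrap is consistent, meaning that $\sup_x|\mathbb P^*(Q^*\le x)-\mathbb P(Q\le x)|\to0$ in probability, if and only if $N_{\rm eff}/T\to0$.*

The extra noise has a simple source. A draw that repeats periods more often than usual inflates all $N$ statistics by a common factor $1+O_P(T^{-1/2})$. This hardly matters for one portfolio, but averaging over portfolios does not reduce it.

## 3 Multiple testing with the cross-sectional bootstrap

Fix a level $\gamma\in(0,1/2)$ and let $\hat c$ be the $(1-\gamma)$-quantile of $Q^*$ under $\mathbb P^*$. The Fama–French test rejects the hypothesis that all alphas vanish when $\mathsf Q(\hat\alpha)>\hat c$. Its size is $\mathbb P(Q>\hat c)$.

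The same probability governs false discoveries. Declare portfolio $i$ a discovery if $\hat\alpha_i>\hat c$. If $a_i\le0$, then $\hat\alpha_i\le u_i$. Neither $u$ nor $\hat c$ depends on the alphas. Hence, by (1), for every vector of alphas,
$$\mathbb P(\text{more than }pN\text{ false discoveries})\le\mathbb P(Q>\hat c). \tag{2}$$

**Theorem 3** (Size of the Fama–French test).

1. *If $N_{\rm eff}/T\to0$, then $\mathbb P(Q>\hat c)\to\gamma$.*
2. *If $N_{\rm eff}/T\to\infty$, then $\mathbb P(Q>\hat c)\to0$.*
3. *In all cases, $\limsup\mathbb P(Q>\hat c)\le2\gamma$. For each $\gamma$, no smaller bound holds for all $p$ and all Gaussian models satisfying the assumptions.*

As an example, take independent Gaussian portfolios with no factors and $N/T\to c_0$. By Theorems 1 and 2 and the central limit theorem for sample quantiles, the limiting size is
$$\bar\Phi\left(\bar\Phi^{-1}(\gamma)\sqrt{1+\frac{c_0z^2\phi(z)^2}{2p(1-p)}}\right).$$
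At the 90th percentile with $N=10T$, a nominal 5% test has limiting size of about 0.07%.

## 4 Proposed method: the rescaled bootstrap

The common inflation of a draw can be computed from its weights and divided out. Periods of high cross-sectional volatility contribute more to it and must be weighted accordingly.

> **Algorithm 1: Rescaled bootstrap**
>
> 1. Compute $\hat\sigma_i^2=T^{-1}\sum_t\hat\varepsilon_{i,t}^2$ and $\hat V_t=N^{-1}\sum_i\hat\varepsilon_{i,t}^2/\hat\sigma_i^2$.
> 2. For each bootstrap draw $w$, compute $Q^*$ as before, together with
> $$\lambda=\left(\frac{\sum_t(w_t-1)^2h_t^2\hat V_t}{\sum_tw_th_t^2\hat V_t}\right)^{1/2}.$$
> 3. Return the $(1-\gamma)$-quantile $\tilde c$ of $Q^*/\lambda$ under $\mathbb P^*$.

The additional cost is $O(T)$ per draw. No correlation matrix is estimated.

**Theorem 4** (Main theorem). *Fix $\epsilon\in(0,1)$. If $N_{\rm eff}\le T^{2-\epsilon}$, then*
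$$\sup_x|\mathbb P^*(Q^*/\lambda\le x)-\mathbb P(Q\le x)|\to0\quad\text{in probability},$$
*and $\mathbb P(Q>\tilde c)\to\gamma$. Without any restriction on $N_{\rm eff}$,*
$$\limsup\mathbb P(Q>\tilde c+T^{-1+\epsilon})\le\gamma .$$

Inequality (2) also holds for these thresholds. The correction changes the order of magnitude of the alphas that can be detected.

**Corollary 5** (Power). *Suppose $T\ll N_{\rm eff}\le T^{2-\epsilon}$, and $a_i/\sigma_i=\mu_T$ for all $i$, where*
$$(TN_{\rm eff})^{-1/2}\ll\mu_T\ll T^{-1}.$$
*Then $\mathbb P(\mathsf Q(\hat\alpha)>\hat c)\to0$, whereas $\mathbb P(\mathsf Q(\hat\alpha)>\tilde c)\to1$.*

## 5 A lower bound for all methods

The exponent 2 in Theorem 4 cannot be improved by any other resampling scheme or estimator.

**Theorem 6** (Impossibility at $T^2$). *There are two sequences of models that satisfy Assumptions 2.1–2.4, have all alphas zero and have $N_{\rm eff}\asymp T^2$, with the following property. No estimator $\hat F$, randomized or not, satisfies $\sup_x|\hat F(x)-\mathbb P(Q\le x)|\to0$ in probability under both.*

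The two models differ by a bounded common shock that occurs about once in $T$ periods. It changes the law of the percentile, yet it is absent from the sample with probability close to $1/e$.

## 6 Conclusion

The Fama–French bootstrap estimates the null law of a percentile consistently exactly when the effective number of portfolios is small relative to $T$. When that number is large relative to $T$, the spread of the bootstrap distribution comes mainly from the resampling weights. Removing this spread extends consistency to $T^{2-\epsilon}$, which is optimal up to $\epsilon$.

**Limitations:** We treat balanced panels, serially independent errors and fixed percentiles. Appendix A discusses the assumptions.

## Appendix A: Limitations

- **Scope.** The results are asymptotic, and we report no simulations. They do not cover the median, extreme percentiles with $p\to0$, or errors with only a few moments. Inequality (2) controls the number of false discoveries, not the false discovery rate.
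- **Assumption 2.4 cannot be dropped.** Take no factors, $N=\lceil T^{3/2}\rceil$ and $r_{i,t}=G_{i,t}-C_0(J_t-\nu/T)$, with independent standard normal $G_{i,t}$ and $J_t\sim\mathrm{Bernoulli}(\nu/T)$. All alphas are zero and the other assumptions hold. With probability tending to $e^{-\nu}$, every $J_t$ vanishes. The data are then independent Gaussian returns with common alpha $C_0\nu/T$. By (16) below, both tests then reject with probability tending to one if $C_0\nu$ is large. Their limiting size can therefore be arbitrarily close to one.

## Appendix B: Proofs

We condition on the bootstrap weights and use the randomness of the data. The original and resampled statistics then become weighted sums of the same independent vectors (Lemma 7). We replace their exceedance fractions by polynomials (Lemma 8), then by multilinear forms (Lemma 9), and then by Gaussian forms (Lemma 10). Lemma 11 lets us return from exceedance fractions to percentiles. The resulting joint limit, Proposition 12, yields Theorems 1–4.

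### B.1 Conventions

We pass to subsequences freely. Write $Y\prec\beta$, or $Y=O_\prec(\beta)$, if for all fixed $\delta,D>0$ we have $\mathbb P(|Y|>T^\delta\beta)\le T^{-D}$ for large $T$, uniformly in the indices $i,j,t$.

Suppose $\|Y\|_k\le C_kT^C$ for all $k$ and $\beta\ge T^{-C}$, as is the case for every polynomial in the errors below. Then $Y\prec\beta$ is equivalent to $\|Y\|_k\le T^{o(1)}\beta$ for every $k$. By Minkowski's inequality, such bounds survive averaging over $i$, however large $N$ is. We never take a maximum of random quantities over $i$. By Rosenthal's inequality, a sum of $T$ independent centered polynomial terms that are each $\prec\beta$ is $\prec\sqrt T\beta$.

The Schur product theorem and the Cauchy–Schwarz inequality give, for $k\ge1$ and $y\in\mathbb R^N$,
$$0\le v_k\le v,\qquad N^{-2}\sum_{i,j}y_iy_j\rho_{ij}^k\le\sqrt v\,\langle y^2\rangle. \tag{3}$$

Let $H_k$ be the monic Hermite polynomials, and let $\mathbb E_\phi$ denote integration against $\phi$. For $B\in L^2(\phi)$,
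$$\operatorname{Var}\langle B(Z)\rangle=\sum_{k\ge1}\frac{(\mathbb E_\phi BH_k)^2}{k!}v_k\le v\,\mathbb E_\phi B^2. \tag{4}$$
The indicator has the expansion $\mathbf 1\{\cdot>x\}=\sum_kc_kH_k/k!$, where $c_0=\bar\Phi(x)$ and $c_k=H_{k-1}(x)\phi(x)$ for $k\geq1$.

Assumption 2.3 implies that, for $i\neq j$ and some $\bar\rho<1$,
$$|\varphi_{ij}(\xi)|\le1-c\min(|\xi|^2,1),\qquad|\rho_{ij}|\le\bar\rho. \tag{5}$$
The first bound follows by iterating $1-|\varphi(2\xi)|^2\le4(1-|\varphi(\xi)|^2)$. The second follows from $1-|\varphi_{ij}(\xi)|\le\frac12\operatorname{Var}(\xi_1X_{i,t}+\xi_2X_{j,t})$ for unit vectors $\xi$.

In Sections B.2–B.5 we fix $\epsilon\in(0,1/2]$ and a scale $s=s_T$ with
$$\max(\sqrt v,\,T^{-1+\epsilon})\le s\le2.$$
Putting $\omega=v^{1/4}+T^{-1/2}$, we have
$$T^{-1}\le\omega T^{-1/2}\le2T^{-\epsilon/2}s. \tag{6}$$

### B.2 Conditioning on the weights

Superscripts $b=1,2$ refer to two independent bootstrap draws, and $b=0$ refers to the original sample. We omit them when possible.

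For a draw $w$, let $\Gamma_w=T^{-1}\sum_tw_td_td_t^\top$, let $h^w_t$ be the first entry of $\Gamma_w^{-1}d_t$, and put
$$n_w^2=\sum_tw_t(h_t^w)^2,\qquad \ell_t=\frac{w_th_t^w-h_t}{n_w},\qquad q_t=\frac{w_t(h_t^w)^2}{n_w^2},$$
$$\chi_t=(w_t-1)^2-w_t,\qquad g_t=\frac{\chi_th_t^2}{(2\sum_{t'}h_{t'}^4)^{1/2}}.$$
For $b=0$, put $\ell_t=h_t/\|h\|$ and $q_t=\ell_t^2$. In all three cases $\sum_tq_t=1$, and we define
$$S_i=\sum_t\ell_tX_{i,t},\qquad\Delta_i=\sum_tq_t(X_{i,t}^2-1),\qquad\theta=\tfrac12\sum_t(\ell_t^2-q_t)V_t .$$
Note that $\theta^{(0)}=0$.

**Lemma 7** (Weights). *There are events that depend only on the weights and have probability tending to one, such that the following hold for every sequence of weights chosen from them.*

*(a) $\ell_t\prec T^{-1/2}$, $q_t\prec T^{-1}$ and $\sum_t\ell_t^2-1\prec T^{-1/2}$. Both $\sum_t\ell_t^3$ and $\sum_t\ell_tq_t$ equal $A+O_\prec(T^{-1})$.*

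*(b) $u_i^{(b)}=S_i(1-\Delta_i/2)+O_\prec(T^{-1})$.*

*(c) The Gram matrix of $\ell^{(0)},\ell^{(1)},\ell^{(2)},g^{(1)},g^{(2)}\in\mathbb R^T$ tends to the identity.*

*(d) For $b=1,2$, we have $\theta=(2\|h\|^2)^{-1}\sum_t\chi_th_t^2V_t+O_\prec(T^{-1})$ and $\theta\prec T^{-1/2}$.*

*In addition, unconditionally, $\sum_tg_t\Rightarrow\mathcal N(0,1)$.*

*Proof.* Multinomial weights are i.i.d. Poisson(1) variables conditioned on an event of probability at least $cT^{-1/2}$. Hence $\max_tw_t\prec1$. Likewise, for a fixed polynomial $B$ and deterministic $y_t$,
$$\sum_ty_t\{B(w_t^{(1)},w_t^{(2)})-\mathbb E_{\rm Poi}B\}\prec\sqrt T\max_t|y_t|. \tag{7}$$
We use finitely many such bounds. A diagonal argument gives events of probability tending to one on which they all hold with a deterministic factor $T^{o(1)}$. The Poisson moments we need are
$$\mathbb E(w-1)^2=\mathbb E(w-1)^3=\mathbb Ew(w-1)=1,\qquad\mathbb E\chi^2=2,$$
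$$\mathbb E\chi=\mathbb E\chi(w-1)=\mathbb Ew(w-2)=0 .$$

Assumption 2.1 gives $|h_t|\le C$ and $\|h\|^2\asymp T$. By (7), $\Gamma_w-\Gamma\prec T^{-1/2}$. Thus $h_t^w=h_t+\xi^\top d_t$ for a vector $\xi\prec T^{-1/2}$, and $n_w/\|h\|-1\prec T^{-1/2}$. Consequently
$$\ell_t=\frac{(w_t-1)h_t}{\|h\|}+O_\prec(T^{-1}),\qquad q_t=\frac{w_th_t^2}{\|h\|^2}+O_\prec(T^{-3/2}).$$
Parts (a) and (c) now follow from (7).

For (d), expand
$$n_w^2(\ell_t^2-q_t)=\chi_th_t^2+2w_t(w_t-2)h_t\,\xi^\top d_t+O_\prec(T^{-1}).$$
Write $V_t=1+(V_t-1)$ and apply (7) and Rosenthal's inequality to the two parts. This shows that $\sum_tw_t(w_t-2)h_td_tV_t$ and $\sum_t\chi_th_t^2V_t$ are $\prec\sqrt T$, which proves (d).

For (b), take $w\equiv1$ when $b=0$. The standardized residuals are $X_{i,t}-d_t^\top\xi_i$, where $\xi_i=\Gamma_w^{-1}T^{-1}\sum_tw_td_tX_{i,t}\prec T^{-1/2}$. We have the exact formula
$$u_i^{(b)}=S_i\Big/\Big(\sum_tq_t(X_{i,t}-d_t^\top\xi_i)^2\Big)^{1/2}.$$
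Since $\sum_tq_td_tX_{i,t}\prec T^{-1/2}$, the sum under the root is $1+\Delta_i+O_\prec(T^{-1})$. Also $S_i\prec1$ and $\Delta_i\prec T^{-1/2}$. This proves (b).

Ordinary standard errors replace $q_t$ by $w_t/T$, up to a factor $1+O(T^{-1})$. If $h_t\equiv1$, this changes $\Delta_i$ by $O_\prec(T^{-1})$, so (b) remains true.

Finally, Lyapunov's theorem gives $\sum_tg_t\Rightarrow\mathcal N(0,1)$ for Poisson weights. Couple the two kinds of weights by stopping one sequence of uniform draws at $T$ and at an independent Poisson($T$) time. Call the smaller count vector $w^-$ and the larger one $w^-+\delta$. There are $O_P(\sqrt T)$ additional draws, and they change $\chi_t$ by
$$2\delta_t(w_t^--1)+\delta_t(\delta_t-1).$$
The second terms sum to $O_P(1)$. Given $w^-$ and the number of additional draws, $\sum_th_t^2\delta_t(w_t^--1)$ is a sum of $O_P(\sqrt T)$ i.i.d. terms with mean $O_P(T^{-1/2})$ and variance $O_P(1)$. It is therefore $O_P(T^{1/4})$, and $\sum_tg_t$ changes by $o_P(1)$. ∎

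### B.3 Expansion of the exceedance fraction

In this subsection the weights are fixed as in Lemma 7, and $x=x_T$ is a bounded sequence. Define
$$F(x)=\langle\mathbf 1\{u^{(b)}>x+z\theta\}\rangle,\qquad L_i=S_i-\tfrac x2\Delta_i-z\theta .$$
Let $P=\sum_{k\le K}c_kH_k/k!$ and $\psi=\mathbf 1\{\cdot>x\}-P$. Put $\epsilon_K=\sup_T(\mathbb E_\phi\psi^2)^{1/2}$. Indicators with $x$ in a compact set form a compact subset of $L^2(\phi)$, so $\epsilon_K\to0$ as $K\to\infty$.

**Lemma 8** (Polynomial approximation). *For every sufficiently large fixed $K$,*
$$\limsup_T\,s^{-1}\mathbb E|F(x)-\langle P(L)\rangle|\le\epsilon_K .$$

*Proof.* Write $L_i=\mu_0+\sum_t(\ell_tX_{i,t}+\zeta_{i,t})$, where $\mu_0=-\frac z2(\sum_t\ell_t^2-1)\prec T^{-1/2}$ and
$$\zeta_{i,t}=-\tfrac x2q_t(X_{i,t}^2-1)-\tfrac z2(\ell_t^2-q_t)(V_t-1)\prec T^{-1}.$$
The summands are centered and independent over $t$. Let $\tilde L_i=L_i+\eta G_i$, where $\eta=T^{-1+\epsilon/4}$ and the $G_i$ are new independent standard normals.

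*Step 1: pair densities.* Fix $i\ne j$. Let $\Psi$ be the characteristic function of $(\tilde L_i,\tilde L_j)$. Let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho=\rho_{ij}$, and $\hat\phi_\rho$ its characteristic function. We consider three ranges of frequencies.

For $|\xi|\le T^{1/20}$, expand the logarithm of each factor of $\Psi$ to order 13. This gives
$$\Psi=\hat\phi_\rho\exp\{\Pi+O(T^{-5})\}.$$
Here $\Pi$ is a polynomial without constant term. Its coefficients are $\prec T^{-1/2}$ in degrees 1 and 2, and $\prec T^{1-k/2}$ in degree $k\ge3$. Hence $|\Pi|\le T^{-1/3}$ on this range. Expanding the exponential to order 14 gives
$$\Psi=\hat\phi_\rho\{1+\Pi_1+O(T^{-5})\},$$
where $\Pi_1$ has coefficients $\prec T^{-1/2}$ and degree at most an absolute constant $D$.

For $T^{1/20}\le|\xi|\le T^{1-\epsilon/8}$, use the periods with $\ell_t^2\ge1/(2T)$. By Lemma 7(a) there are at least $T^{1-o(1)}$ of them. By (5), each contributes a factor of modulus at most
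$$1-c\min(|\xi|^2/T,1)+|\xi|T^{-1+o(1)}\le1-c'T^{-9/10}.$$
So $|\Psi(\xi)|\le\exp(-T^{1/10-o(1)})$.

For $|\xi|\ge T^{1-\epsilon/8}$, we have $|\Psi(\xi)|\le e^{-\eta^2|\xi|^2/2}$ and $\eta|\xi|\ge T^{\epsilon/8}$.

Since $|\rho|\le\bar\rho$, Fourier inversion shows that the density $f_{ij}$ of the pair satisfies
$$\sup|f_{ij}-(1+\mathcal D_{ij})\phi_\rho|\le T^{-4}. \tag{8}$$
Here $\mathcal D_{ij}$ is a differential operator of order at most $D$ with constant coefficients $\prec T^{-1/2}$. The same argument in one dimension gives the analogous expansion for the density of $\tilde L_i$. In particular, that density is uniformly bounded.

*Step 2: the remainder.* Take $K\ge D+1$ and integrate $\psi\otimes\psi$ against (8). The error is $O(T^{-3})$. To see this, restrict to the box $[-T^\delta,T^\delta]^2$ with $\delta=1/(2K+2)$. Outside the box, use $\tilde L_i\prec1$ and the polynomial growth of $\psi$.

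Mehler's formula and the identity $(H_k\phi)'=-H_{k+1}\phi$ give, for $n,n'\le D$,
$$\iint(\psi\otimes\psi)\,\partial_1^n\partial_2^{n'}\phi_\rho=\pm\sum_{k\ge0}\frac{\rho^k}{k!}\,\mathbb E_\phi[\psi H_{k+n}]\,\mathbb E_\phi[\psi H_{k+n'}].$$
The terms $k=0,1$ vanish because $\psi$ is orthogonal to $H_0,\dots,H_K$. Since $|\mathbb E_\phi\psi H_k|\le\sqrt{k!}$, the rest is at most $\sum_{k\ge2}|\rho|^k(k+D)^D\le C\rho^2$ in absolute value. When $n=n'=0$, it is at most $\epsilon_K^2\rho^2$. Therefore, uniformly in $i\neq j$,
$$\mathbb E\,\psi(\tilde L_i)\psi(\tilde L_j)\le(\epsilon_K^2+o(1))\rho_{ij}^2+O(T^{-3}).$$
The one-dimensional expansion gives the same bound for $i=j$. Averaging over $i,j$ yields
$$\mathbb E\langle\psi(\tilde L)\rangle^2\le(\epsilon_K^2+o(1))s^2.$$

*Step 3: removing the smoothing.* By Lemma 7(b),
$$(u_i^{(b)}-x-z\theta)(1+\Delta_i/2)=\tilde L_i-x+O_\prec(\eta).$$
Outside an event of probability $T^{-2}$, the indicators of $u^{(b)}_i>x+z\theta$ and of $\tilde L_i>x$ can therefore differ only if $|\tilde L_i-x|\le T^{-1+\epsilon/2}$. Since the density is bounded, this has probability $o(s)$. Also $P(\tilde L_i)-P(L_i)\prec\eta$. Averaging over $i$ completes the proof. ∎

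Let $e_{k,i}$ be the elementary symmetric polynomial of degree $k$ in $(\ell_tX_{i,t})_{t\le T}$, and put $U_k=\langle e_k\rangle$. Let $m(x)=-(2x^2+1)A\langle\kappa\rangle/6$, so that $m=m(z)$. A superscript $-t$ means that period $t$ is omitted.

**Lemma 9** (Multilinear expansion). *For fixed $K\ge3$,*
$$\langle P(L)\rangle=\bar\Phi(x)+\sum_{k=1}^Kc_kU_k+\phi(x)\{m(x)+(x-z)\theta\}+\mathcal E,\qquad\mathbb E|\mathcal E|=o(s).$$

*Proof.* The power sums $M_{j,i}=\sum_t(\ell_tX_{i,t})^j$ satisfy
$$M_{2,i}-1\prec T^{-1/2},\qquad M_{3,i}=A\kappa_i+O_\prec(T^{-1}),\qquad M_{j,i}\prec T^{-1}\quad(j\ge4).$$
As formal power series in $y$,
$$\sum_ke_ky^k=e^{yS-y^2/2}\exp\Big\{-\frac{y^2}2(M_2-1)+\frac{y^3}3M_3-\cdots\Big\}, \tag{9}$$
and $e^{yS-y^2/2}=\sum_kH_k(S)y^k/k!$. Compare coefficients, use $H_k'=kH_{k-1}$, and expand $P(L_i)$ around $S_i$. This gives
$$\begin{aligned}P(L_i)={}&\sum_{k=0}^Kc_ke_{k,i}+\frac{M_{2,i}-1}2P''(S_i)-\frac{A\kappa_i}3P'''(S_i)\\&-\Big(\frac x2\Delta_i+z\theta\Big)P'(S_i)+O_\prec(T^{-1}).\end{aligned} \tag{10}$$

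We need two estimates for a polynomial $B$ with bounded degree and coefficients and with $\mathbb E_\phi B=0$. By (9), $B(S_i)$ is a linear combination of the $e_{k,i}$ with $k\ge1$, plus $O_\prec(T^{-1/2})$. Products over distinct sets of periods are orthogonal. Hence (3) gives, for deterministic $y\in\mathbb R^N$,
$$\|\langle yB(S)\rangle\|_2\le T^{o(1)}\omega\langle y^2\rangle^{1/2}. \tag{11}$$
The same bound holds for $S^{-t}$.

Next let $Y_i=\sum_t\tilde q_t(X_{i,t}^2-1)$, where $\tilde q_t$ is either $q_t$ or $\ell_t^2$. We claim that
$$\|\langle YB(S)\rangle-A\langle\kappa\rangle\mathbb E_\phi B'\|_2\le T^{o(1)}\omega T^{-1/2}. \tag{12}$$
For the mean, expand $B(S_i)$ around $S_i^{-t}$ in the $t$-th term of $Y_i$. By Lemma 7(a),
$$\mathbb EY_iB(S_i)=\kappa_i\sum_t\tilde q_t\ell_t\,\mathbb EB'(S_i^{-t})+O_\prec(T^{-1})=A\kappa_i\mathbb E_\phi B'+O_\prec(T^{-1}).$$
For the variance, omitting period $t$ changes $\langle YB(S)\rangle$ by
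$$\tilde q_t\langle(X_t^2-1)B(S^{-t})\rangle+\ell_t\langle X_tY^{-t}B'(S^{-t})\rangle+O_\prec(T^{-3/2}).$$
Bound the first term by (11), conditionally on $X_t$. Bound the second by (3), conditionally on the other periods. The change has $L^2$ norm at most $T^{o(1)}\omega/T$. The Efron–Stein inequality bounds the variance by the sum of the $T$ squared norms. This proves (12).

Now average (10) over $i$. For $j=1,2,3$ we have $\mathbb E_\phi P^{(j)}=c_j$, so (11) and (12) apply to $P^{(j)}-c_j$. By (6), all resulting errors are $o(s)$ in $L^1$. The terms after the first sum in (10) become
$$\frac{c_2}2\langle M_2-1\rangle-\frac{xc_1}2\langle\Delta\rangle-zc_1\theta+A\langle\kappa\rangle\Big(\frac{c_3}2-\frac{c_3}3-\frac{xc_2}2\Big).$$
Substitute $(c_1,c_2,c_3)=\phi(x)(1,x,x^2-1)$ and $\langle M_2-1\rangle-\langle\Delta\rangle=2\theta$. ∎

**Lemma 10** (Invariance). *Fix $K$. Let $Z^{(0)},Z^{(1)},Z^{(2)}\sim\mathcal N(0,R)$ and $\Xi_1,\Xi_2\sim\mathcal N(0,\operatorname{Var}V_1)$ be independent. The vectors*
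$$\Big(\big(U_k^{(b)}/s\big)_{k,b},\ \big(\textstyle\sum_tg_t^{(b)}(V_t-1)\big)_{b=1,2}\Big)$$
*and*
$$\Big(\big(\langle H_k(Z^{(b)})\rangle/(k!\,s)\big)_{k,b},\ \Xi_1,\Xi_2\Big),$$
*with $1\le k\le K$ and $0\le b\le2$, are bounded in $L^2$. They have the same limit law along any subsequence on which either converges in law.*

*Proof.* Boundedness follows from (3). One period at a time, replace $(X_t,V_t-1)$ by a centered Gaussian vector $(Z_t,Z_t')$ with the same covariance. The first vector in the statement is affine in the variables of each period. Let $D_t$ be its part that is linear in period $t$, at any stage of the replacement.

For a test function with three bounded derivatives, the first- and second-order Taylor terms have equal expectations before and after a replacement. It thus suffices to show that $\sum_t\mathbb E|D_t|^3\to0$.

The components $g_t(V_t-1)$ and $\ell_t\langle X_t\rangle/s$ have third absolute moments at most $T^{-3/2+o(1)}$, the latter by Assumption 2.4. So do their Gaussian versions.

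For $k\ge2$, the component is $D_{t,k}=\ell_t\langle X_te_{k-1}^{-t}\rangle/s$, and $\mathbb ED_{t,k}^2\le C\ell_t^2v_k/s^2\le C\ell_t^2$. Given $X_t$, the sum
$$\langle X_te_{k-1}^{-t}\rangle=\sum_{t'\ne t}\ell_{t'}\langle X_{t'}X_t\,e_{k-2}^{<t'}\rangle$$
is a martingale, where $e^{<t'}_{k-2}$ uses the periods before $t'$ other than $t$. Newton's identities give $e^{<t'}_{k-2}\prec1$. The increments are $\prec T^{-1/2}$, and by (3) their conditional variances sum to $O_\prec(\sqrt v)$.

The Burkholder–Rosenthal inequality (Burkholder, 1973) bounds the $L^n$ norm of a martingale, for $n\ge2$, by $C_n$ times the sum of two $L^n$ norms: that of its largest increment and that of the square root of its summed conditional variances. Hence $\langle X_te_{k-1}^{-t}\rangle\prec\omega$. By (6), $D_{t,k}\prec T^{-\epsilon/2}$. It follows that
$$\mathbb E|D_{t,k}|^3\le CT^{-\epsilon/4}\ell_t^2+T^{-2},$$
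and the sum over $t$ tends to zero. These bounds use only covariances and marginal moments, so they hold at every stage.

It remains to treat Gaussian data. By Lemma 7(c), there are orthonormal vectors $\tilde\ell^{(b)},\tilde g^{(b)}$ within $o(1)$ of $\ell^{(b)},g^{(b)}$. Then $Z^{(b)}=\sum_t\tilde\ell_t^{(b)}Z_t$ and $\Xi_b=\sum_t\tilde g_t^{(b)}Z_t'$ have the stated joint law, and $\Xi_b-\sum_tg_t^{(b)}Z_t'\to0$ in $L^2$.

Write $e_k[\cdot]$ for the elementary symmetric polynomial of a numerical sequence. Wick's formula gives
$$\mathbb E\big(U_k-\langle H_k(Z^{(b)})\rangle/k!\big)^2=v_k\big(e_k[\ell_t^2]-2e_k[\ell_t\tilde\ell_t]+1/k!\big).$$
Each of the two sequences has sum tending to one, bounded absolute sum and maximum modulus tending to zero. So both symmetric polynomials tend to $1/k!$, and the right side is $o(s^2)$. ∎

### B.4 Anti-concentration

**Lemma 11** (No atoms). *Let $F_Z(x)=\langle\mathbf 1\{Z>x\}\rangle$.*

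*(a) Suppose $N\to\infty$ and $x_T\to x\in\mathbb R$. Every limit law of $(F_Z(x_T)-\bar\Phi(x_T))/\sqrt v$ is either atomless or the point mass at zero. The second case requires $x=0$.*

*(b) The sequence $(Q^Z-z)/\sqrt v$ is tight, and its limit laws are atomless.*

*Proof of (a).* By (4), we may take $x_T=x$. Let $Z'$ be an independent copy of $Z$. Let $Y_T(\vartheta)$ be the statistic in (a) evaluated at $Z\cos\vartheta+Z'\sin\vartheta$.

Its $k$-th Hermite component is a trigonometric polynomial in $\vartheta$ of degree at most $k$. This component has variance $\nu_kv_k/v$, where $\nu_k=c_k^2/k!$, and correlation $\cos^k\vartheta$ at lag $\vartheta$. Since $\sum_k\nu_k\le1$, the Hermite series converges in $L^2$ uniformly in $T$. For $k\ge2$,
$$N^{-2}\sum_{i\ne j}|\rho_{ij}|^k\le\bar\rho^{\,k-2}v. \tag{13}$$
Pass to a subsequence on which $1/(Nv)\to\beta\in[0,1]$. Suppose the limit law gives mass $\mu>0$ to a point $y$.

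*Case $\beta=0$.* Take a further subsequence on which the Fourier coefficients of all components converge jointly in law. By (13), the limiting coefficients of component $k\ge2$ have second moments at most $\bar\rho^{\,k-2}$. The limit process $Y(\vartheta)$ is therefore almost surely analytic in a strip around the real line. So either $Y\equiv y$, or $Y(\vartheta)=y$ for only finitely many $\vartheta\in[0,2\pi]$.

All the $Y(\vartheta)$ have the same law, and $Y(0)$ is independent of $Y(\pi/2)$. By Fubini's theorem,
$$\mu=\mathbb P(Y\equiv y)\le\mathbb P(Y(0)=Y(\pi/2)=y)=\mu^2.$$
Thus $\mu=1$. Gaussian hypercontractivity and the uniform convergence of the Hermite series make $Y_T(0)^2$ uniformly integrable. Hence $y=0$ and $\operatorname{Var}Y_T(0)\to0$. But this variance is at least $\min(\nu_1,\nu_2)$, which is positive unless $x=0$.

*Case $\beta>0$.* Now $\sum_{i,j}\rho_{ij}^2\le CN$. The set $I=\{i:\sum_j\rho_{ij}^2\le N^{1/4}\}$ therefore has $N-o(N)$ elements. Let $Y_T'$ collect the terms with $i\in I$ and $k\ge3$, and let $Y_T''=Y_T-Y_T'$. By (13) and the bound $1-\cos^k\vartheta\le k\vartheta^2/2$,
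$$\limsup_T\mathbb E(Y_T''(\vartheta)-Y_T''(0))^2\le C\vartheta^2.$$
In the same way, for small $\vartheta>0$,
$$\liminf_T\mathbb E(Y_T'(\vartheta)-Y_T'(0))^2\ge2\beta\sum_{k\ge1}\nu_k(1-\cos^k\vartheta)-C\vartheta^2\ge c\vartheta .$$
The last step holds because $2\sum_k\nu_k(1-\cos^k\vartheta)$ is the probability that $x$ separates two standard normals with correlation $\cos\vartheta$.

We use the theorems of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). They state that a vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariance converges and each kernel, of order $k$ say, has self-contractions of orders $j=1,\dots,k-1$ tending to zero.

For component $k$ of $Y_T'$, the squared norm of the $j$-th contraction is a constant times
$$(N^4v^2)^{-1}\operatorname{tr}(R_jR_{k-j}R_jR_{k-j}),\qquad R_j=(\rho_{ii'}^j)_{i,i'\in I}.$$
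One of $j$ and $k-j$ is at least 2. The corresponding matrix has absolute row sums, and hence operator norm, at most $N^{1/4}$. The other has squared Frobenius norm at most $CN$. As $v\ge1/N$, the expression is $O(N^{-1/2})$.

Along subsequences, $Y_T'(\vartheta)-Y_T'(0)$ is therefore asymptotically normal with variance at least $c\vartheta$. Applying Chebyshev's inequality to $Y''_T$, we obtain
$$\limsup_T\mathbb P(|Y_T(\vartheta)-Y_T(0)|\le\vartheta^{3/4})\le C\vartheta^{1/4}.$$
When $\cos\vartheta>0$, the pair $Y_T(0),Y_T(\vartheta)$ can be represented as conditionally i.i.d. given a shared Gaussian component. For an open interval $J\ni y$ of length $\vartheta^{3/4}$, Jensen's inequality then gives
$$\mathbb P(Y_T(0)\in J)^2\le\mathbb P(Y_T(0)\in J,\ Y_T(\vartheta)\in J).$$
Hence $\mu^2\le C\vartheta^{1/4}$ for all small $\vartheta$, a contradiction.

*Proof of (b).* If $v\to0$, tightness follows from (1), (4) and Chebyshev's inequality. If $v\ge c$, Markov's inequality gives $\mathbb P(Q^Z>x)\le\bar\Phi(x)/p$ and $\mathbb P(Q^Z\le-x)\le\bar\Phi(x)/(1-p)$.

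If $N$ is bounded, then $v\ge1/N$ and $Q^Z$ has density at most $N$, so there are no limiting atoms. Suppose $N\to\infty$, and define for a general scale $s$
$$W(y)=\frac{F_Z(z+sy)-p}{s}. \tag{14}$$
If $y\ne0$, the mean of $W(y)$ is bounded and bounded away from zero. By (a), every limit law of its centered part is atomless or concentrated at zero. So no limit law of $W(y)$ has an atom at zero. When $s=\sqrt v$, this also holds for $y=0$, because $z\ne0$.

Take $s=\sqrt v$. On the event $y-\delta<(Q^Z-z)/s\le y+\delta$, we have $W(y+\delta)\le0<W(y-\delta)$. By monotonicity, $|W(y)|\le W(y-\delta)-W(y+\delta)$ on this event. The right side is nonnegative and has mean at most $\delta$. The event thus has probability at most $\mathbb P(|W(y)|\le\sqrt\delta)+\sqrt\delta$. Let $T\to\infty$ and then $\delta\to0$. ∎

### B.5 The joint limit

**Proposition 12.** *Write $Q^{(b)}=\mathsf Q(u^{(b)})$. Along any subsequence on which $(Q^Z-z)/s\Rightarrow Y$, we have, unconditionally,*
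$$\left(\Big(\frac{Q^{(b)}-z\theta^{(b)}-z-m}{s}\Big)_{b=0,1,2},\ \frac{z\theta^{(1)}}\tau,\ \frac{z\theta^{(2)}}\tau\right)\Rightarrow(Y_0,Y_1,Y_2,G_1,G_2).$$
*The five limits are independent, the $Y_b$ are copies of $Y$, and the $G_b$ are standard normal. The conclusion is unchanged if each $u_i$ is perturbed by $O_\prec(T^{-1})$.*

*Proof.* Assume that $\operatorname{Var}V_1$ converges, and fix weights as in Lemma 7. We first prove the statement with $\sum_tg_t^{(b)}(V_t-1)$ in place of $z\theta^{(b)}/\tau$, and with the limit of $\Xi_b$ in place of $G_b$.

If $N$ is bounded, then $s\asymp1$, while $m$ and $\theta$ tend to zero. The claim follows from Lemma 7(b,c), the multivariate Lyapunov theorem and the continuity of $\mathsf Q$.

Suppose $N\to\infty$. Fix nonzero $y_0,y_1,y_2$ and put $x_b=z+sy_b+m$. By (1), the $b$-th coordinate is at most $y_b$ exactly when $F^{(b)}(x_b)\le p$. Since $A=O(T^{-1/2})$, Taylor's formula gives
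$$\bar\Phi(x_b)+\phi(x_b)m(x_b)=\bar\Phi(z+sy_b)+o(s).$$
Also $(x_b-z)\theta=o_P(s)$. By (4), the centered versions of $F_Z(x_b)$ and $F_Z(z+sy_b)$ differ by $o_P(s)$.

Apply Lemmas 8–10, letting first $T\to\infty$ and then $K\to\infty$. The vector
$$\Big(\big((F^{(b)}(x_b)-p)/s\big)_{b=0,1,2},\ \big(\textstyle\sum_tg_t^{(b)}(V_t-1)\big)_{b=1,2}\Big)$$
has the same limit laws as $(W_0(y_0),W_1(y_1),W_2(y_2),\Xi_1,\Xi_2)$. Here the entries are independent and the $W_b$ are copies of (14). The limits of $W_b(y_b)$ have no atom at zero, and
$$\mathbb P(W_b(y_b)\le0)=\mathbb P\big((Q^Z-z)/s\le y_b\big).$$
The joint distribution functions therefore converge on a dense set, which proves the claim.

The limit does not depend on the chosen sequence of weights. So the convergence holds unconditionally, jointly with and independently of the sums $\sum_tg_t^{(b)}\Rightarrow\mathcal N(0,1)$. By Lemma 7(d),
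$$\frac{|z|\theta}{\tau}=\frac{\sum_tg_t+\sum_tg_t(V_t-1)}{(1+\operatorname{Var}V_1)^{1/2}}+o_P(1),$$
which gives the stated limit. The statistics $u_i$ entered only through Lemma 7(b), which gives the last sentence. ∎

We pass to conditional laws by the argument of Hoeffding (1952). Suppose two variables that are i.i.d. given the data converge jointly to independent variables with a continuous distribution function $F_1$. At each point $y$, their conditional distribution function has mean tending to $F_1(y)$ and second moment tending to $F_1(y)^2$. It therefore converges to $F_1(y)$ in probability. By monotonicity, the convergence is uniform in $y$.

### B.6 Proofs of the theorems

**Proof of Theorem 1.** Apply Proposition 12 with $s=\sqrt v\ge T^{-1+\epsilon/2}$. Along subsequences, $(Q-z-m)/s$ and $(Q^Z-z)/s$ have the same limit. It is atomless by Lemma 11(b), so the distribution functions converge uniformly. ∎

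**Proof of Theorem 2.** Take $s=(v+1/T)^{1/2}$ and a subsequence on which $\sqrt v/s\to s_0$, $\tau/s\to\tau_0$ and $(Q^Z-z)/s\Rightarrow Y$. By Lemma 11(b), $Y$ is atomless if $s_0>0$, and $Y=0$ if $s_0=0$. At least one of $s_0,\tau_0$ is positive. So $Y+\tau_0G$ has a continuous distribution function $F_1$.

By Proposition 12 and Hoeffding's argument, the conditional distribution function of $(Q^*-z-m)/s$ converges to $F_1$, uniformly and in probability. The distribution function of $(Q+\tau G-z-m)/s$ has the same limit. This proves the first assertion.

If $N_{\rm eff}/T\to0$, then $\tau_0=0$ and consistency follows. Otherwise $\tau_0>0$ along some subsequence. The characteristic functions of $Y$ and $Y+\tau_0G$ then differ near the origin, so consistency fails. ∎

**Proof of Theorem 3.** Along the same subsequences, the uniform convergence just proved shows that every limit point of $\mathbb P(Q>\hat c)$ lies between
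$$\mathbb P(1-F_1(Y)<\gamma)\quad\text{and}\quad\mathbb P(1-F_1(Y)\le\gamma). \tag{15}$$
In case 1, $F_1(Y)$ is uniform on $(0,1)$. In case 2, $Y=0$ and $F_1(0)=1/2$. In general, for an independent copy $Y'$ of $Y$,
$$1-F_1(y)=\mathbb P(Y'+\tau_0G\ge y)\ge\tfrac12\mathbb P(Y'\ge y).$$
The variable $\mathbb P(Y'\ge Y\mid Y)$ is a valid $p$-value, so the upper bound in (15) is at most $2\gamma$.

For sharpness, choose $p<2\gamma$ with $p\ne1/2$. Take Gaussian errors, no factors and $N=T^2$. Let a block of $\lfloor C_0N/\sqrt T\rfloor$ portfolios have common correlation $\rho\in(0,1)$, and let all others be independent. Then $v\asymp1/T$ and $\sqrt T\tau\to|z|/\sqrt2$. Conditioning on the block factor gives
$$\sqrt T\{F_Z(z+y/\sqrt T)-p\}\Rightarrow C_0(\Theta_\rho-p)-\phi(z)y,$$
where $\Theta_\rho=\bar\Phi\big((z-\sqrt\rho\,G')/\sqrt{1-\rho}\big)$ and $G'$ is standard normal.

On the scale $T^{-1/2}$, the limit is thus $Y=C_0(\Theta_\rho-p)/\phi(z)$. As $\rho\to1$, $\Theta_\rho$ tends to a Bernoulli($p$) variable. At the upper atom, which has mass $p$, the value of $1-F_1$ tends to
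$$\frac p2+(1-p)\,\bar\Phi\Big(\frac{\sqrt2\,C_0}{|z|\phi(z)}\Big).$$
This is below $\gamma$ for large $C_0$. The lower bound in (15) is then at least $p-o(1)$ as $\rho\to1$. Finally let $p\uparrow2\gamma$. ∎

**Proof of Theorem 4.** We have $\hat\varepsilon_{i,t}^2/\hat\sigma_i^2-X_{i,t}^2\prec T^{-1/2}$. The ratio is at most $T$, so this bound can be averaged over $i$, giving $\hat V_t-V_t\prec T^{-1/2}$. Now
$$\lambda^2-1=\frac{\sum_t\chi_th_t^2\hat V_t}{\sum_tw_th_t^2\hat V_t}.$$
Apply (7) conditionally on the data. The denominator is $\|h\|^2(1+O_\prec(T^{-1/2}))$, and replacing $\hat V_t$ by $V_t$ changes the numerator by $O_\prec(1)$. By Lemma 7(d), $\lambda=1+\theta+O_P(T^{-1+\delta})$ for every $\delta>0$.

Take $s=\max(\sqrt v,T^{-1+\epsilon/2})$. Proposition 12 gives $Q^*-z=O_P(s+T^{-1/2})$ and $\theta=O_P(T^{-1/2})$. Hence
$$Q^*/\lambda=Q^*-z\theta+o_P(s).$$

Suppose $s=\sqrt v$, as is the case when $N_{\rm eff}\le T^{2-\epsilon}$. Proposition 12, Lemma 11(b) and Hoeffding's argument give consistency. The size tends to $\gamma$ as in (15), and adding a margin can only reduce it.

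On a subsequence where $s=T^{-1+\epsilon/2}$, both $Q$ and $Q^*/\lambda$ equal $z+m+O_P(s)$. By Markov's inequality, so does $\tilde c$. Thus $\mathbb P(Q>\tilde c+T^{-1+\epsilon})\to0$ there. ∎

**Proof of Corollary 5.** Suppose only that $\mu_T=O(1/T)$, and put $\delta_T=T\mu_T/\|h\|\asymp\sqrt T\mu_T$. Since $\mathrm{se}_i=\sigma_i\|h\|T^{-1}(1+O_\prec(T^{-1/2}))$, we have $\hat\alpha_i-\delta_T=u_i+O_\prec(T^{-1})$. For $T\ll N_{\rm eff}\le T^{2-\epsilon}$, Proposition 12 and Theorems 2 and 4 give
$$\begin{aligned}\mathsf Q(\hat\alpha)&=z+m+\delta_T+O_P(\sqrt v),\\ \hat c&=z+m+\tau\{\bar\Phi^{-1}(\gamma)+o_P(1)\},\\ \tilde c&=z+m+O_P(\sqrt v).\end{aligned} \tag{16}$$
The hypothesis on $\mu_T$ says that $\sqrt v\ll\delta_T\ll\tau$, and both claims follow. ∎

**Proof of Theorem 6.** Take no factors and $N=2T^2$. Let $G_{i,t}$ be i.i.d. standard normal. In model 0, $r_{i,t}=G_{i,t}$. In model 1,
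$$r_{i,t}=G_{i,t}+(-1)^iJ_t,$$
where the $J_t$ are i.i.d. and independent of the $G_{i,t}$. Each $J_t$ equals $\pm1$ with probability $1/(2T)$ each, and $0$ otherwise.

The independent Gaussian part gives Assumption 2.3. The average $\langle X_t\rangle$ is Gaussian, which gives Assumption 2.4. The other two assumptions are immediate. In model 1, $|\rho_{ij}|=1/(T+1)$ for $i\ne j$ and $v_1\le1/N$. So $N_{\rm eff}\asymp T^2$ in both models.

Condition on $J$, and put $n_1=\sum_tJ_t$ and $n_2=\sum_tJ_t^2$. The $u_i$ are then independent, with
$$u_i\overset d=\frac{G+(-1)^in_1/\sqrt T}{\sqrt{(\Lambda+\Lambda')/T}}.$$
Here $G$, $\Lambda\sim\chi^2_{T-1}$ and $\Lambda'\ge0$ are independent. The variable $\Lambda'$ is the noncentral part of the residual sum of squares. It has mean $n_2-n_1^2/T$ and variance at most $4n_2$.

Let $z_T\to z$ be the upper $p$-quantile of $u_i$ in model 0. For fixed $n_1,n_2,y$, Taylor expansion gives
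$$\frac1N\sum_i\mathbb P(u_i>z_T+y/T\mid J)=p+\frac{\phi(z)}T\Big\{\frac z2(n_1^2-n_2)-y+o(1)\Big\}.$$
The terms of order $T^{-1/2}$ cancel between odd and even $i$. By (1) and the central limit theorem for independent Bernoulli variables,
$$T(Q-z_T)\Rightarrow\frac{\sqrt{p(1-p)/2}}{\phi(z)}\,G+\frac z2(n_1^2-n_2).$$

In model 0 the last term is zero. In model 1, the limiting $n_2$ is Poisson(1) and $n_1$ is a sum of $n_2$ random signs, so the last term is nondegenerate and independent of $G$. The two laws of $Q$ therefore stay at Kolmogorov distance at least some $c>0$.

Under model 1, the event $J\equiv0$ has probability tending to $1/e$, and given this event the data follow model 0. An estimator that is consistent under model 0 thus has error at least $c/2$ under model 1 with probability at least $1/e-o(1)$. ∎
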